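# A short existence proof for an inf-convolution model with relaxed boundary condition

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the decomposition $f=u+v+w$ of an image into a first order part $u$, a second order part $v$ and a remainder $w$. Bergounioux states that the associated variational problem has a solution when $\nabla v$ is required to vanish on the boundary. We show that this statement is false in general, on an interval and on a plane annulus. It becomes true if the boundary condition is relaxed, that is, if the Hessian of $v$ is measured on the closed domain. The proof needs only Young's inequality and weak compactness, and it works on every bounded open set in every dimension. On Lipschitz domains the relaxation keeps the infimum, the dual problem and all solutions of the original problem.

**Keywords** Second order total variation · image decomposition · inf-convolution · relaxation

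**Mathematics Subject Classification** 49J45 · 49N15 · 68U10

## 1 Introduction

The Rudin–Osher–Fatemi model [11] splits an image $f\in L^2(\Omega)$ into a function of bounded variation and a remainder. To reduce staircasing, Chambolle and Lions [6] added a component with bounded Hessian. The resulting cost functional, used for texture analysis in [3], is

$$\mathcal F(u,v)=\tfrac12\|f-u-v\|_2^2+\lambda\,TV(u)+\mu\,TV^2(v),\qquad \lambda,\mu>0 .$$

Bergounioux [2] studies the problem

$$\inf\{\mathcal F(u,v)\mid (u,v)\in BV(\Omega)\times BH_0(\Omega)\},\tag{$\mathcal P$}$$

where $BH_0(\Omega)$ is the space of functions with bounded Hessian whose gradient has zero trace. The main result, Theorem 3 of [2], asserts that $(\mathcal P)$ always has a solution. Theorems 8 and 9 then identify the remainder with a projection of $f$. We refer throughout to version 2 of [2] and have not compared it with the later revision.

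**The existence theorem cannot be proved as stated, because it is false.** For instance, $(\mathcal P)$ has no solution if $\Omega=\,]0,\pi[$, $f(x)=x-\mu\cos x$ and $\lambda>\mu$. The proof in [2] passes to the limit in the boundary condition by continuity of the trace. This requires $TV^2(v_n)\to TV^2(v)$, whereas only lower semicontinuity is available: part of the Hessian may escape to the boundary.

We prove the theorem with one correction, which is to count that part. We require $\nabla v=0$ outside $\Omega$ and measure $D^2v$ on $\mathbb R^d$. The correction also simplifies the proof. Indeed $v$ is now, up to a constant, a potential of its compactly supported Hessian. It is therefore bounded by the cost, and so is $u=f-v-w$. No Poincaré–Wirtinger inequality, compact embedding, trace theorem or regularity of $\Omega$ enters the existence proof.

The closest earlier results concern the model without boundary condition on Lipschitz domains. After [6], lower semicontinuity of the inf-convolution was proved by Valkonen [13, Lemma 4.2], and exactness and well-posedness are treated by Bredies and Holler [4, Section 4.2]. That theory rests on Poincaré-type inequalities and compactness in $BV(\Omega)$, and it does not cover $(\mathcal P)$.

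The tools we use are classical. Relaxing a boundary condition by extension is standard for minimal surfaces [9], and relaxed boundary conditions are standard for plastic plates [12]. Annuli are the usual examples of non-attainment in first order problems; see Meyer [10]. The potential representation is the one in [8, Chapter 7], and the projection argument follows Chambolle [5]. Our contribution is the counterexamples and the short treatment of the corrected problem.

Section 2 sets up the spaces. In Section 3 we prove existence, using Lemma 1 alone. We then compare the two problems on Lipschitz domains and recover the dual problem. Section 4 contains the counterexamples.

## 2 Functional framework

### 2.1 Spaces $BV(\Omega)$ and $BH(\Omega)$

Throughout, $\Omega\subset\mathbb R^d$, $d\ge1$, is a nonempty bounded open set. Vectors and matrices carry the Euclidean norm, and $(\cdot,\cdot)$ is the inner product of $L^2(\Omega)$. For $u\in L^1(\Omega)$, and for $v\in W^{1,1}_{loc}(U)$ with $U$ open, set

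$$TV(u)=\sup\Big\{\int_\Omega u\operatorname{div}\xi\ \Big|\ \xi\in \mathcal C^1_c(\Omega,\mathbb R^d),\ |\xi|\le1\Big\},\tag{2.1}$$

$$|D^2v|(U)=\sup\Big\{\int_U\nabla v\cdot\operatorname{div}\xi\ \Big|\ \xi\in \mathcal C^2_c(U,\mathbb R^{d\times d}),\ |\xi|\le1\Big\},\tag{2.2}$$

and $TV^2(v)=|D^2v|(\Omega)$. Then $BV(\Omega)=\{u\in L^1(\Omega)\mid TV(u)<\infty\}$ and, following [7], $BH(\Omega)=\{v\in W^{1,1}(\Omega)\mid TV^2(v)<\infty\}$.

By a *Lipschitz domain* we mean a connected bounded open set with Lipschitz boundary. We denote its outer normal by $\nu$. On such a domain we use the following facts [1, Chapter 3]. Every $g\in BV(\Omega)^m$ has a trace in $L^1(\partial\Omega)^m$, and its extension $g^0$ by zero satisfies

$$Dg^0=Dg|_\Omega-g\otimes\nu\ \mathcal H^{d-1}|_{\partial\Omega}.\tag{2.3}$$

Testing (2.3) with $\mathcal C^1(\bar\Omega)$ fields gives Green's formula. Moreover $BV(\Omega)\subset L^2(\Omega)$ if $d\le2$. As in [2, Section 2.1], we define

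$$BH_0(\Omega)=\{v\in BH(\Omega)\mid \nabla v=0\text{ on }\partial\Omega\}.$$

### 2.2 The relaxed space

For any bounded open set $\Omega$, let

$$J(v)=|D^2v|(\mathbb R^d),\qquad X=\{v\in W^{1,1}_{loc}(\mathbb R^d)\mid \nabla v=0\text{ a.e. outside }\Omega,\ J(v)<\infty\}.$$

Put $p=1+1/d\in\,]1,2]$ and $k(x)=x/(\sigma_d|x|^d)$, where $\sigma_d$ is the area of the unit sphere ($\sigma_1=2$). Then $\operatorname{div}k=\delta_0$, and $k\in L^p_{loc}$ because $p(d-1)<d$.

For a compactly supported $g\in L^1(\mathbb R^d)^d$, write $k*g=\sum_jk_j*g_j$. If $\partial_ig_j=\partial_jg_i$ for all $i,j$, then

$$\partial_i(k*g)=\sum_jk_j*\partial_jg_i=(\operatorname{div}k)*g_i=g_i .\tag{2.4}$$

**Lemma 1** *Every $v\in X$ differs from $k*\nabla v$ by a constant. For each ball $B\supset\Omega$ there is a constant $C_B$ such that*

$$\forall v\in X\qquad \|k*\nabla v\|_{W^{1,p}(B)}\le C_B\,J(v).$$

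*Proof.* Relation (2.4) with $g=\nabla v$ gives the first claim, and also

$$|\nabla v|\le|k|*|D^2v|\quad\text{a.e.}\tag{2.5}$$

Both $\nabla v$ and $D^2v$ are supported in $\bar B$. Young's inequality, with $B'=\bar B-\bar B$, yields

$$\|\nabla v\|_{L^p(B)}\le\|k\|_{L^p(B')}\,J(v),\qquad \|k*\nabla v\|_{L^p(B)}\le\|k\|_{L^1(B')}\|\nabla v\|_{L^p(B)}.\qquad\square$$

### 2.3 Comparison with $BH_0(\Omega)$

The next lemma is not needed for existence. It serves to compare the relaxed problem with $(\mathcal P)$.

**Lemma 2** *Let $\Omega$ be a Lipschitz domain.*

*i. If $v\in X$, then $v|_\Omega\in BH(\Omega)$ and $J(v)=TV^2(v)+\int_{\partial\Omega}|\nabla v|\,d\mathcal H^{d-1}$, the trace being taken from inside.*

*ii. Every $v\in BH_0(\Omega)$ extends to an element of $X$, and $J(v)=TV^2(v)$.*

*iii. For every $v\in X$ there are $v_n\in\mathcal C^\infty(\mathbb R^d)$, with $\nabla v_n$ compactly supported in $\Omega$, such that $\nabla v_n\to\nabla v$ in $L^1$ and $\limsup TV^2(v_n)\le J(v)$.*

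*Proof.* (i) Apply (2.3) to $\nabla v$.

(ii) Let $g$ be the extension of $\nabla v$ by zero. By (2.3), $Dg=D^2v|_\Omega$, which is symmetric. By (2.4), $k*g$ has gradient $g$, so it belongs to $X$. It differs from $v$ by a constant on the connected set $\Omega$.

(iii) Choose nonnegative $\rho_1,\dots,\rho_N\in\mathcal C_c^\infty(\mathbb R^d)$ with $\sum\rho_i>0$ on $\partial\Omega$, such that near the support of $\rho_i$ the set $\Omega$ is the subgraph of a Lipschitz function in some direction $e_i$.

For small $t>0$, the map $S_i(x)=x+t\rho_i(x)e_i$ is a diffeomorphism of $\mathbb R^d$. It fixes $x$ if $\rho_i(x)=0$, and it sends $x$ outside $\bar\Omega$ if $\rho_i(x)>0$ and $x\notin\Omega$. Hence $S_N\circ\dots\circ S_1$ maps $\mathbb R^d\setminus\Omega$ into $\mathbb R^d\setminus\bar\Omega$. Letting $t\to0$, we obtain smooth diffeomorphisms $T_n$ with

$$\bar\Omega\subset T_n(\Omega),\qquad \|T_n-\mathrm{id}\|_{\mathcal C^2(\mathbb R^d)}\to0 .$$

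Let $h_n$ be a mollification of $v$, at a scale tending to $0$ and so small that $\operatorname{supp}\nabla h_n\subset T_n(\Omega)$. Then $\nabla h_n\to\nabla v$ in $L^1$ and $\|D^2h_n\|_1\le J(v)$.

Set $v_n=h_n\circ T_n$. Its gradient $DT_n^{\top}(\nabla h_n\circ T_n)$ has compact support in $\Omega$. It tends to $\nabla v$ in $L^1$, since the operators $g\mapsto g\circ T_n$ on $L^1$ are uniformly bounded and converge pointwise to the identity. Finally, the chain rule and a change of variables give

$$\|D^2v_n\|_1\le(1+o(1))\|D^2h_n\|_1+o(1)\|\nabla h_n\|_1\le J(v)+o(1).\qquad\square$$

## 3 The relaxed variational model

### 3.1 Presentation of the model and existence

Let $f\in L^2(\Omega)$ and $\lambda,\mu>0$. We set

$$\bar{\mathcal F}(u,v)=\tfrac12\|f-u-v\|_2^2+\lambda\,TV(u)+\mu\,J(v),$$

with value $+\infty$ if $u+v\notin L^2(\Omega)$, and consider

$$\inf\{\bar{\mathcal F}(u,v)\mid (u,v)\in BV(\Omega)\times X\}.\tag{$\bar{\mathcal P}$}$$

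**Theorem 1 (Existence)** *For every bounded open set $\Omega\subset\mathbb R^d$, every $f\in L^2(\Omega)$ and all $\lambda,\mu>0$, problem $(\bar{\mathcal P})$ has a solution.*

*Proof.* The infimum is finite, since $\bar{\mathcal F}(0,0)<\infty$. Let $(u_n,v_n)$ be a minimizing sequence and $w_n=f-u_n-v_n$. Moving a constant from $v_n$ to $u_n$ does not change the cost, so we may assume $v_n=k*\nabla v_n$.

Then $w_n$ is bounded in $L^2(\Omega)$ and, by Lemma 1, $v_n$ is bounded in $W^{1,p}(B)$ for every ball $B$. Along a subsequence, $w_n\rightharpoonup w$ in $L^2(\Omega)$ and $v_n\rightharpoonup v$ in $W^{1,p}_{loc}(\mathbb R^d)$. Hence $\nabla v=0$ a.e. outside $\Omega$, and

$$u_n\rightharpoonup u:=f-v-w\quad\text{in }L^p(\Omega).$$

The $L^2$ norm, $TV$ and $J$ are suprema of linear forms that are continuous for these convergences; see (2.1) and (2.2). Therefore $\bar{\mathcal F}(u,v)\le\liminf\bar{\mathcal F}(u_n,v_n)$. In particular $(u,v)\in BV(\Omega)\times X$, and it is a solution. $\square$

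### 3.2 Relation with the original problem

**Theorem 2** *Let $\Omega$ be a Lipschitz domain. Then $\inf(\mathcal P)=\min(\bar{\mathcal P})$. The solutions of $(\mathcal P)$ are exactly the restrictions to $\Omega$ of those solutions $(\bar u,\bar v)$ of $(\bar{\mathcal P})$ for which $\bar v|_\Omega\in BH_0(\Omega)$.*

*Proof.* By Lemma 2 (i) and (ii), $(\mathcal P)$ is the restriction of $(\bar{\mathcal P})$ to $BV(\Omega)\times BH_0(\Omega)$. So it suffices to prove $\inf(\mathcal P)\le\min(\bar{\mathcal P})$.

Let $(\bar u,\bar v)$ solve $(\bar{\mathcal P})$. Take $v_n$ from Lemma 2 (iii), applied to $\bar v$, and put $u_n=\bar u+\bar v-v_n$. Then $u_n\in BV(\Omega)\cap L^2(\Omega)$ and $v_n\in BH_0(\Omega)\cap L^2(\Omega)$. Since $TV(u_n)\le TV(\bar u)+\|\nabla\bar v-\nabla v_n\|_1$, we have

$$u_n+v_n=\bar u+\bar v,\qquad \limsup\big(\lambda TV(u_n)+\mu TV^2(v_n)\big)\le\lambda TV(\bar u)+\mu J(\bar v).\tag{3.1}$$

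Thus $\limsup\mathcal F(u_n,v_n)\le\bar{\mathcal F}(\bar u,\bar v)$. $\square$

**Remark 1** A minimizing sequence for $(\mathcal P)$ is therefore minimizing for $(\bar{\mathcal P})$. Up to constants and a subsequence, it converges weakly to a solution of $(\bar{\mathcal P})$. In this sense the correction is forced by $(\mathcal P)$ itself.

**Corollary 1** *If $\Omega$ is a Lipschitz domain and $\mu\ge\lambda\operatorname{diam}\Omega$, then $(\mathcal P)$ has a solution. For $d=1$, the condition $2\mu\ge\lambda\operatorname{diam}\Omega$ suffices.*

*Proof.* Let $(\bar u,\bar v)$ solve $(\bar{\mathcal P})$. As $\int_{|x|<R}|k|=R$, inequality (2.5) gives $TV(\bar v)\le\operatorname{diam}\Omega\cdot J(\bar v)$. For $d=1$ we have $|k|=1/2$, and the constant can be halved. In both cases $\lambda TV(\bar v)\le\mu J(\bar v)$. So $(\bar u+\bar v,0)$ also solves $(\bar{\mathcal P})$, and Theorem 2 applies. $\square$

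### 3.3 Dual problem

Let $\Omega$ be a Lipschitz domain. The conjugates in $L^2(\Omega)$ of $TV$, and of $TV^2$ restricted to $BH_0(\Omega)$, are the indicator functions of the closed convex sets

$$\mathcal K_1=\{w\in L^2\mid (w,u)\le TV(u)\quad\forall u\in BV(\Omega)\cap L^2\},$$

$$\mathcal K_2=\{w\in L^2\mid (w,v)\le TV^2(v)\quad\forall v\in BH_0(\Omega)\cap L^2\}.$$

These are the sets used in [2]. Put $\mathcal K=\lambda\mathcal K_1\cap\mu\mathcal K_2$.

**Theorem 3** *Let $\Omega$ be a Lipschitz domain and let $(\bar u,\bar v)$ solve $(\bar{\mathcal P})$ or $(\mathcal P)$. Then $\bar w=f-\bar u-\bar v$ is the $L^2$-projection of $f$ on $\mathcal K$. Moreover, whether or not $(\mathcal P)$ has a solution,*

$$\inf(\mathcal P)=\tfrac12\|f\|_2^2-\min_{w\in\mathcal K}\tfrac12\|f-w\|_2^2 .$$

*Proof.* By Theorem 2 we may assume that $(\bar u,\bar v)$ solves $(\bar{\mathcal P})$. Let $(u,v)\in BV(\Omega)\times X$ with $u+v\in L^2(\Omega)$. Compare $(\bar u,\bar v)$ with $(\bar u+tu,\bar v+tv)$, use the triangle inequality, and let $t\downarrow0$. This gives

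$$(\bar w,u+v)\le\lambda TV(u)+\mu J(v).\tag{3.2}$$

Taking $v=0$ and then $u=0$ shows that $\bar w\in\mathcal K$. Next, $t\mapsto\bar{\mathcal F}(t\bar u,t\bar v)$ is minimal at $t=1$, so

$$(\bar w,\bar u+\bar v)=\lambda TV(\bar u)+\mu J(\bar v).\tag{3.3}$$

Let $w\in\mathcal K$ and take $(u_n,v_n)$ as in (3.1). Then

$$(w,\bar u+\bar v)=(w,u_n)+(w,v_n)\le\lambda TV(u_n)+\mu TV^2(v_n).$$

Passing to the limit and using (3.3), we get $(w-\bar w,f-\bar w)\le0$. This characterizes the projection.

Finally, Theorem 1 provides a solution of $(\bar{\mathcal P})$. By Theorem 2 and (3.3),

$$\inf(\mathcal P)=\tfrac12\|\bar w\|_2^2+(\bar w,f-\bar w)=\tfrac12\|f\|_2^2-\tfrac12\|f-\bar w\|_2^2.\qquad\square$$

**Remark 2** Theorem 3 contains Theorem 8 and the second part of Theorem 9 of [2] as they are stated. The first part of Theorem 9 asserts existence and needs the same correction as Theorem 3 of [2]. If $\bar u\in L^2(\Omega)$, which is automatic for $d\le2$, then (3.2) and (3.3) give its corrected form $\bar w\in\lambda\,\partial TV(\bar u)\cap\mu\,\partial J(\bar v)$.

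## 4 Non-existence for the original problem ($d\le2$)

### 4.1 A criterion

Remark 1 of [2] describes the boundary condition as $\partial_\nu v=0$. For $d=2$ this is weaker than the definition of $BH_0(\Omega)$. To cover both readings, set

$$BH_\nu(\Omega)=\{v\in BH(\Omega)\mid\partial_\nu v=0\text{ on }\partial\Omega\}\supset BH_0(\Omega).$$

**Lemma 3** *Let $\Omega$ be a Lipschitz domain with $d\le2$. Assume that $\bar v\in X$, $z\in L^2(\Omega)$ and $M\ge0$ satisfy*

*a. $(z,u)\le M\,TV(u)$ for all $u\in BV(\Omega)$;*

*b. $(z,v)\le TV^2(v)$ for all $v\in BH_\nu(\Omega)$;*

*c. $(z,\bar v)=J(\bar v)$ and $\bar v|_\Omega\notin BH_\nu(\Omega)$.*

*If $f=\bar v+\mu z$ and $\lambda>M\mu$, then $\mathcal F$ has no minimizer on $BV(\Omega)\times BH_0(\Omega)$ and none on $BV(\Omega)\times BH_\nu(\Omega)$.*

*Proof.* Let $m=\bar{\mathcal F}(0,\bar v)$. By Theorem 2, both infima are at most $m$. For $(u,v)\in BV(\Omega)\times BH_\nu(\Omega)$, expanding the square and using (c) gives

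$$\mathcal F(u,v)=m+\tfrac12\|u+v-\bar v\|_2^2+\big[\lambda TV(u)-\mu(z,u)\big]+\mu\big[TV^2(v)-(z,v)\big].\tag{4.1}$$

The first bracket is at least $(\lambda-M\mu)TV(u)$, and the second is nonnegative. So a minimizer would have $u$ constant and $v=\bar v-u$. This contradicts (c). $\square$

### 4.2 The interval

**Theorem 4** *Let $\Omega=\,]0,L[$. Problem $(\mathcal P)$ has a solution for every $f\in L^2(\Omega)$ if and only if $\lambda L\le2\mu$.*

*Proof.* Sufficiency is Corollary 1. Assume $\lambda/\mu>2/L$. Choose a smooth nonincreasing $\psi$ on $[0,L]$ with

$$\psi(0)=1,\quad\psi(L)=-1,\quad\psi'(0)=\psi'(L)=0,\quad M:=\max|\psi'|<\lambda/\mu .$$

Let $z=\psi''$, and let $\bar v(x)=x$ on $\Omega$, extended by constants. For $u\in BV(\Omega)$ and $v\in BH(\Omega)$, integration by parts gives

$$(z,u)=-\int_\Omega\psi'\,dDu,\qquad (z,v)=\int_\Omega\psi\,dD^2v+v'(0^+)+v'(L^-).$$

Conditions (a) and (b) follow. Also $(z,\bar v)=2=J(\bar v)$ and $\bar v'(0^+)=1$, which is (c). Lemma 3 applies. $\square$

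The choice $L=\pi$, $\psi=\cos$ gives the example of the introduction.

### 4.3 The annulus

**Theorem 5** *Let $\Omega=\{x\in\mathbb R^2\mid1<|x|<2\}$. There is a constant $M$ such that, whenever $\lambda>M\mu$, the following holds for some $f\in\mathcal C(\bar\Omega)$. Problem $(\mathcal P)$ has no solution, and it still has none if $BH_0(\Omega)$ is replaced by $BH_\nu(\Omega)$.*

*Proof.* Write $r=|x|=1+s^2/2$ with $0\le s\le\sqrt2$, and $e=x/r$. Primes denote derivatives in $s$, so that $d/dr=s^{-1}d/ds$.

*The function $\bar v$.* Let

$$P(s)=3+3s+2s^2-8s^3=(1-s)(3+6s+8s^2).$$

Let $\bar v$ be a continuous radial function on $\mathbb R^2$ with $\nabla\bar v=P(s)e$ for $0<s<1$ and $\nabla\bar v=0$ elsewhere. For $0<s<1$,

$$D^2\bar v=\frac{P'}{s}\,e\otimes e+\frac Pr\,(I-e\otimes e).\tag{4.2}$$

This is integrable because $dr=s\,ds$. There is no singular part at $s=1$ because $P(1)=0$. Hence $\bar v\in X$, $\partial_\nu\bar v=-3$ on the inner circle, and $J(\bar v)=TV^2(\bar v)+6\pi$.

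*The function $z$.* Take a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ on $[0,1]$ and to $0$ near $\sqrt2$. Set

$$(a,b)=\chi(s)\,\frac{(rP',\,sP)}{\sqrt{r^2P'^2+s^2P^2}},\qquad \psi=a\,e\otimes e+b\,(I-e\otimes e).$$

The function $sP$ vanishes only at $0$ and $1$, where $P'$ equals $3$ and $-17$. So $a$ and $b$ are smooth in $s$ on $[0,\sqrt2]$. We have $|\psi|\le1$ and, by (4.2), $\psi:D^2\bar v=|D^2\bar v|$ a.e. in $\Omega$. Moreover

$$\operatorname{div}\psi=q\,e,\qquad q=\frac{a'}s+\frac{a-b}r .$$

Near $s=0$ we have $b/a=sP/(rP')=s-s^2/3+O(s^3)$, so that

$$a=1-\frac{s^2}2+\frac{s^3}3+O(s^4),\qquad b=s+O(s^2).$$

Thus $q$ is smooth in $s$, and $q=(-1+s)+(1-s)+O(s^2)=O(s^2)$. It follows that $dq/dr=q'/s$ is continuous up to $s=0$. Therefore $qe\in\mathcal C^1(\bar\Omega)$, and it vanishes on $\partial\Omega$. We put

$$z=\operatorname{div}(qe)\in\mathcal C(\bar\Omega),\qquad M=\max|q| .$$

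*Verification.* Green's formula gives $(z,u)=-\int_\Omega qe\cdot dDu$, hence (a). On the inner circle $\psi\nu=\nu$, and $\psi=0$ near the outer one. So, for $v\in BH(\Omega)$,

$$(z,v)=-\int_\Omega\operatorname{div}\psi\cdot\nabla v=\int_\Omega\psi:dD^2v-\int_{|x|=1}\partial_\nu v\,d\mathcal H^1 .$$

To justify the last equality, extend $\psi$ by zero for $|x|\ge2$ and apply Green's formula to $\psi((1+\varepsilon)x)$. These fields are smooth on $\bar\Omega$. As $\varepsilon\to0$ they converge uniformly to $\psi$, and their divergences converge uniformly to $\operatorname{div}\psi$.

This formula gives (b). It also gives $(z,\bar v)=TV^2(\bar v)+6\pi=J(\bar v)$, hence (c). Lemma 3 applies with $f=\bar v+\mu z$. $\square$

**Remark 3** The annulus satisfies the regularity assumption (2.1) of [2]. The construction uses the Euclidean norm on matrices, whereas Theorem 4 involves no choice of norm.

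## 5 Conclusion

The existence theorem of [2] is false as stated. On an interval of length $L$ it holds for all data exactly when $\lambda L\le2\mu$, and it also fails on a plane annulus when $\lambda/\mu$ is large. Once the Hessian is measured on the closed domain, existence follows from one convolution estimate, for all data and parameters and on any bounded open set. On Lipschitz domains this correction preserves the infimum, the dual problem and every solution of the original model.

Our positive results concern $BH_0(\Omega)$ as defined in [2]. For the weaker condition $\partial_\nu v=0$ in dimension $d\ge2$, we have proved only the non-existence result of Theorem 5.
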